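\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Generic uniqueness of limit optimal trajectories]{Finite stochastic games: generic uniqueness of limit optimal trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether near optimality determines the trajectory of the occupation measure in a zero-sum stochastic game with finitely many states and actions. It does once a generic function of the state is added to the payoff. Every pair of $\varepsilon$-optimal stationary strategies of the $\lambda$-discounted game then stays within $O(\varepsilon+\lambda^\alpha)$ of the curve $\Pi(\Id-(1-t)^{1/\Pi})$, $t\in[0,1]$. Here $\alpha>0$ and $\Pi$ is the Jacobian of the asymptotic value with respect to the added function. The same holds for automata of a fixed size, with $\sqrt\varepsilon$ in place of $\varepsilon$. If the game is absorbing, or if the state always has a positive probability of not moving, the optimal strategies of the $n$-stage games generically lead to the same curve. Examples show that genericity, the bound on the memory and the finiteness of the action sets cannot be dropped.
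\end{abstract}

\maketitle

\section{Introduction}

Two kinds of statements can be made about the play of a long zero-sum stochastic game:\\
1) {\it existence}: some pair of nearly optimal strategies generates a given behavior;\\
2) {\it uniqueness}: every such pair does.\\
Only a statement of the second kind predicts what an observer will see.

Sorin and Vigeral \cite{SV} formalize both. They rescale the discounted game to the time interval $[0,1]$ and follow two cumulated quantities: the payoff, and the time spent in each state. For the payoff they prove uniqueness in finite absorbing games. For the time spent in the nonabsorbing state they prove existence of a limit
\begin{equation}\label{geom}
Q(t)=\frac{1-(1-t)^{1+\gamma}}{1+\gamma},\qquad \gamma\in[0,+\infty],
\end{equation}
where $\gamma$ is obtained by extracting a subsequence. Uniqueness fails here: they point to games with null payoff, and to a $2\times2$ game in which every $\gamma$ occurs.

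In both cases two states happen to give exactly the same payoff. Our question is whether such coincidences are the only obstruction. There is reason to doubt it. When the discount factor $\lambda$ is small, arbitrarily close strategies may generate very different plays. Moreover, with actions in $[0,1]$ and polynomial transitions, nonuniqueness can survive all small changes of the state payoffs.

We show that for finite games, absorbing or not, the answer is nevertheless positive. The trajectory can then be computed from the asymptotic value alone: it is given by \eqref{geom}, with a Jacobian matrix in place of $1/(1+\gamma)$.

Section 2 contains the definitions and the statements. Discounted games are treated in Section 3 and $n$-stage games in Section 4. The examples of Section 5 explain the role of the hypotheses.

\section{Limit optimal trajectories of perturbed games}

Let $\Gamma$ be a zero-sum stochastic game with a finite set $\Omega$ of $d\ge2$ states, finite action sets $I$ and $J$, payoff $g$ and transition $\rho$. Player 1 maximizes, and past states and actions are observed. Functions of the state are columns, with the sup norm. Measures are rows, with the $\ell^1$ norm. Matrices carry the corresponding operator norm, and a superscript $\omega$ selects a row.

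For $f\in\R^\Omega$ let $\Gamma^f$ be the game with payoff $g(\omega,i,j)+f(\omega)$ and transition $\rho$. Its $\lambda$-discounted version $\Gamma^f_\lambda$ has a value $v_\lambda(f)\in\R^\Omega$. By Bewley and Kohlberg \cite{BK1}, $v_\lambda(f)$ is semialgebraic in $(f,\lambda)$ and has a limit $v(f)$ as $\lambda\to0$. Both maps are nonexpansive in $f$. The letter $D$ always denotes the derivative with respect to $f$. A strategy is {\it $\varepsilon$-optimal at $\omega$} if it guarantees $v^\omega_\lambda(f)$ up to $\varepsilon$ from the initial state $\omega$, and {\it $\varepsilon$-optimal} if this holds for all $\omega$.

Given $\omega$ and strategies $(x,y)$, let $q_m$ be the law of the state $\omega_m$ at stage $m$. As in \cite{SV}, put $t_n=1-(1-\lambda)^n$ and
\[
Q^{\omega,x,y}_\lambda(t_n)=\sum_{m=1}^n\lambda(1-\lambda)^{m-1}q_m ,
\]
and extend this function to $[0,1]$ by linear interpolation. In the $n$-stage game we interpolate $\bar Q^{\omega,x,y}_n(k/n)=\frac1n\sum_{m\le k}q_m$ instead.

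\begin{defi}[\cite{SV}]
Let $Q=(Q^\omega)_{\omega\in\Omega}$ be a matrix valued function on $[0,1]$. Say that $(x,y)$ is $\delta$-close to $Q$ if $\|Q^{\omega,x,y}_\lambda(t)-Q^\omega(t)\|\le\delta$ for all $\omega$ and $t$.

$Q$ is a limit optimal trajectory for the occupation measure (LOTM) if, for each $\delta>0$ and all small $\lambda$, some pair of $\delta$-optimal stationary strategies is $\delta$-close to $Q$.

It is a strong LOTM if for each $\delta>0$ there is $\varepsilon>0$ such that, for all small $\lambda$, every pair of $\varepsilon$-optimal stationary strategies is $\delta$-close to $Q$.
\end{defi}

We require $\varepsilon$ to be independent of $\lambda$, as in the result on payoffs of \cite[Section 3.3]{SV}. A strong LOTM is then the only LOTM.

We also allow memory. An {\it automaton of size $M$} for Player 1 has a private memory in $[M]=\{1,\dots,M\}$, initially equal to $1$. It consists of an action rule $\Omega\times[M]\to\Delta(I)$ and an updating rule $[M]\times\Omega\times I\times J\times\Omega\to\Delta([M])$. These automata form a product of simplices $\bX_M$, and $\bY_M$ is defined likewise for Player 2. Stationary strategies are the case $M=1$.

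It remains to describe the limit. A {\it generator} is a matrix with nonnegative off-diagonal entries and zero row sums. Let $\cR$ be the closure of the set of matrices $(\Id-A)^{-1}$, where $A$ is a generator on $\Omega$. It is a compact set of stochastic matrices. By Lemma \ref{res} below, each $\Pi\in\cR$ satisfies $\R^\Omega=\ker\Pi\oplus\ran\Pi$, and its nonzero eigenvalues have positive real part.

\begin{defi}
For $\Pi\in\cR$ and $t<1$, let $(1-t)^{1/\Pi}$ be equal to $\exp(\ln(1-t)\,\Pi^{-1})$ on $\ran\Pi$ and to $0$ on $\ker\Pi$. Set
\[
Q_\Pi(t)=\Pi\big(\Id-(1-t)^{1/\Pi}\big),\qquad Q_\Pi(1)=\Pi .
\]
\end{defi}

\begin{rem}\label{remode}
Splitting along $\ker\Pi\oplus\ran\Pi$ shows that $Q^\omega_\Pi$ is the only continuous function on $[0,1]$, locally Lipschitz on $[0,1)$, such that
\begin{equation}\label{ode}
Q(0)=0,\qquad Q(t)+(1-t)\,Q'(t)\,\Pi=\Pi^\omega\quad\text{a.e.}
\end{equation}
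Informally, \eqref{ode} with $\Pi=Dv(f)$ is the dynamic programming principle differentiated in $f$. A change of $f$ acts before time $t$ through the occupation measure, and after time $t$ through the continuation value.
\end{rem}

Here are our results.

\begin{theorem}\label{main}
Let $\Gamma$ be a finite game and $M\ge1$. Put $\beta=1$ if $M=1$ and $\beta=1/2$ otherwise. There is a dense open semialgebraic set $O_M\subset\R^\Omega$, on which $v$ is $C^1$ and $Dv\in\cR$, with the following property. For each $f\in O_M$ there are $C,\alpha>0$ such that
\[
\sup_{t\in[0,1]}\big\|Q^{\omega,x,y}_\lambda(t)-Q^\omega_{Dv(f)}(t)\big\|\le C\,(\varepsilon^\beta+\lambda^\alpha)
\]
for all $\omega\in\Omega$, $\lambda\in(0,1)$, $\varepsilon\in[0,1]$, and all $x\in\bX_M$, $y\in\bY_M$ that are $\varepsilon$-optimal at $\omega$ in $\Gamma^f_\lambda$.

In particular $\Gamma^f$ has a strong LOTM for every $f\in O_1$.
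\end{theorem}

Nothing is assumed on $g$ or $\rho$, and $\varepsilon$ and $\lambda$ are unrelated. The complement of $O_M$ has dimension less than $d$, so almost every $f$ is suitable for all $M$ at once. For $M=1$ the order $\varepsilon$ is the best possible, as one sees from a single player choosing between two absorbing states.

For games that are not generic we obtain the following.

\begin{corollary}\label{cor}
Let $\Gamma$ be any finite game. If $\Pi$ is an accumulation point of $Dv(f)$ as $f\to0$ in $O_1$, then $Q_\Pi$ is a LOTM of $\Gamma$. If $\Gamma$ has a strong LOTM, then $v$ is differentiable at $0$ and this LOTM is $Q_{Dv(0)}$.
\end{corollary}

Call $\Gamma$ {\it absorbing} if all states but one are absorbing, and {\it lazy} if $\rho(\omega\,|\,\omega,i,j)>0$ for all $\omega,i,j$. The latter is a usual aperiodicity condition for value iteration.

\begin{theorem}\label{nstage}
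Let $\Gamma$ be a finite game, absorbing or lazy. There is a dense open semialgebraic set $O\subset O_1$ with the following property. If $f\in O$ and $\sigma_n,\tau_n$ are any optimal strategies in the $n$-stage version of $\Gamma^f$ starting from $\omega$, then $\bar Q^{\omega,\sigma_n,\tau_n}_n$ converges uniformly to $Q^\omega_{Dv(f)}$.
\end{theorem}

After \cite{SV}, the closest work is that of Jaffuel and Oliu-Barton \cite{JO}. They fix one family of stationary strategies whose probabilities behave like powers of $\lambda$. They show that its trajectory converges, and compute the limit from a matrix exponential by aggregating states. They do not compare different families. For the payoff, Catoni, Oliu-Barton and Ziliotto \cite{COZ} prove that all optimal strategies of a finite discounted game give the same linear limit. For other evaluations, Oliu-Barton \cite{OB} and Ragel and Ziliotto \cite{RZ} study particular asymptotically optimal strategies, assembled from discounted ones. In absorbing games these reproduce the discounted occupation measure \cite{OB}. Section \ref{exn} shows that the optimal strategies need not.

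The link between optimal play and derivatives of the value is classical. For stochastic games see Attia, Oliu-Barton and Saona \cite{AOS}, who also show that differentiation and the limit in $\lambda$ may fail to commute. Generic determinacy of exact equilibrium outcomes in a fixed zero-sum game form is proved by Litan and Marhuenda \cite{LM}; see also Govindan and McLennan \cite{GM}. Akian, Gaubert and Hochart \cite{AGH} use the perturbations $\Gamma^f$ to obtain generic uniqueness of the bias under perfect information. What Theorem \ref{main} requires in addition is an envelope theorem for {\it approximate} saddle points, with a constant independent of $\lambda$. This is Proposition \ref{env}.

\section{Discounted games}

In this section $M$ and the initial state $\omega$ are fixed, and $K=dM^2$. Constants denoted by $C$ may change from line to line. We use freely the basic facts on semialgebraic sets: quantifier elimination, $C^1$ cell decomposition, semialgebraic selection (see \cite{vdD}), and Puiseux expansions in one variable.

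\subsection{A family of auxiliary games}

A pair $(x,y)\in\bX_M\times\bY_M$ induces a Markov chain on the $K$ points of $\Omega\times[M]^2$. Let $P$ be its transition matrix, $\xi$ the Dirac mass at $(\omega,1,1)$, and $\bar g$ the vector of expected stage payoffs in $\Gamma^0$. Let $B$ be the $K\times d$ matrix that forgets the memories, so that $q_m=\xi P^{m-1}B$. Consider the generator $A=\frac{1-\lambda}{\lambda}(P-\Id)$ and define, for $w\ge0$,
\begin{align*}
F(w)&=\xi\,\big((1+w)\Id-A\big)^{-1}B,\\
R(f,\lambda,w,x,y)&=\xi\,\big((1+w)\Id-A\big)^{-1}\big[\bar g+B\big(f+w\,v_\lambda(f)\big)\big].
\end{align*}
The matrix $(1+w)((1+w)\Id-A)^{-1}$ is stochastic, hence $|R|\le\|g\|+\|f\|$. As the next proof shows, $R$ is the payoff in $\Gamma^f_\lambda$ when the play is interrupted at a geometric time and the value is paid instead.

\subsubsection{General properties}

Say that $(x,y)$ is an {\it $\varepsilon$-saddle} at $(f,\lambda)$ if
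\[
R(f,\lambda,w,x',y)-\varepsilon\le v^\omega_\lambda(f)\le R(f,\lambda,w,x,y')+\varepsilon
\qquad\forall w\ge0,\ \forall x'\in\bX_M,\ \forall y'\in\bY_M .
\]
This condition is semialgebraic in $(f,\lambda,\varepsilon,x,y)$.

\begin{lem}\label{saddle}
If $x$ and $y$ are $\varepsilon$-optimal at $\omega$ in $\Gamma^f_\lambda$, then $(x,y)$ is an $\varepsilon$-saddle.
\end{lem}

\begin{proof}
For $w=0$, $R$ is the discounted payoff. Let $w>0$ and $b=1/(1+w\lambda)$. One has $\lambda bw=1-b$ and
\[
\big((1+w)\Id-A\big)^{-1}=\lambda b\sum_{m\ge1}\big(b(1-\lambda)P\big)^{m-1}.
\]
It follows that $R=\sum_{n\ge0}(1-b)b^nR_n$, where
\[
R_n=\E\Big[\sum_{m=1}^n\lambda(1-\lambda)^{m-1}\big(g(\omega_m,i_m,j_m)+f(\omega_m)\big)+(1-\lambda)^n\,v_\lambda^{\omega_{n+1}}(f)\Big].
\]
Suppose that Player 2 follows $y'$ for $n$ stages and then an optimal stationary strategy. Against $x$, the discounted payoff is at most $R_n(x,y')$ and at least $v^\omega_\lambda(f)-\varepsilon$. Averaging over $n$ gives one inequality. The other is symmetric.
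\end{proof}

Write $z=(w,x,y)$. Call a direction $\dot z$ {\it moderate} at $z$ if its coordinates sum to zero on each simplex and $|\dot z_k|\le z_k$ for every coordinate $k$. Relative changes of this kind appear in the deviations of \cite[Section 3.3]{SV}. That their effect is controlled uniformly in $\lambda$ by a tree formula is the idea behind the continuity theorem of Solan \cite{So}.

\begin{lem}\label{foc}
Let $\varepsilon\in(0,1]$, let $(x,y)$ be an $\varepsilon$-saddle, and let $\dot z$ be moderate at $z=(w,x,y)$. Then $|\partial_zR\cdot\dot z|\le C\varepsilon^\beta$, where $C$ depends only on $K$ and on a bound for $\|g\|+\|f\|$.
\end{lem}

\begin{proof}
By linearity and symmetry we may assume that only $w$ moves, or only $x$. For $|s|\le1/2$ let $r(s)=R(f,\lambda,z+s\dot z)-v^\omega_\lambda(f)$. By Cramer's rule $r=N/Z$, where $N$ and $Z=\det((1+w)\Id-A)$ are polynomials in $s$ of degree at most $2K$.

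By the matrix-tree theorem, $Z$ is a sum, indexed by rooted forests, of products of $K$ factors. Each factor is $1+w$ or an off-diagonal entry of $A$. Such an entry is a polynomial of degree at most $2$ in $x$ with nonnegative coefficients. Along the segment each coordinate of $z$ is multiplied by a number in $[\frac12,\frac32]$. Hence, after dividing $N$ and $Z$ by $Z(0)$, we have $4^{-K}\le Z\le4^K$ and $\sup|N|\le4^K\sup|r|$. All norms on polynomials of degree at most $2K$ are equivalent, so the quotient rule gives
\begin{equation}\label{markov}
\sup|r'|+\sup|r''|\le C\sup|r|\qquad\text{on }[-\tfrac12,\tfrac12].
\end{equation}

If only $w$ moves, then $\sup|r|\le\varepsilon$ and \eqref{markov} gives the result.

If only $x$ moves, then $r(s)-r(0)\le2\varepsilon$, and $|r''|\le C$ by \eqref{markov}. Taylor's formula at $s=\pm\sqrt\varepsilon/2$ gives $|r'(0)|\le C\sqrt\varepsilon$.

When $M=1$ we may further assume that $x$ moves in a single state. Then only one row of $A$ and the same row of $\bar g$ depend on $s$, and they do so affinely. Thus $N$ and $Z$ are affine, and
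\[
r(s)-r(0)=s\,r'(0)/Z(s).
\]
Taking $s=\pm1/2$ gives $|r'(0)|\le4^{K+1}\varepsilon$.
\end{proof}

\subsubsection{Generic properties}

Consider a statement about $(f,\lambda)$ involving a constant $C$. Call $f_0$ {\it regular} for it if there are an open ball $U\ni f_0$ and $\lambda_0,C>0$ such that it holds on $U\times(0,\lambda_0)$. The statement holds {\it generically} if the regular points are dense. They always form an open set, which is semialgebraic for all statements below. A finite conjunction of generic statements is generic.

The next lemma is a weak form of Puiseux's theorem with parameters \cite{Pa}. We include a direct proof.

\begin{lem}\label{log}
Let $u:\R^\Omega\times(0,1)\to\R$ be semialgebraic. Generically, $u$ is $C^1$, has constant sign (possibly $0$), and satisfies $\|Du\|\le C|u|$.
\end{lem}

\begin{proof}
By cell decomposition, any ball contains a ball $U$ such that $u$ is $C^1$ and of constant sign on some $U\times(0,\lambda_0)$. We may assume $u\ne0$ there. Fix $\zeta\in\Omega$ and let $\ell=\partial\ln|u|/\partial f(\zeta)$. This function is continuous and semialgebraic. For integers $p>1/\lambda_0$ consider the relatively closed sets
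\[
U_p=\{f\in U:\ |\ell(f,\lambda)|\le p\ \ \forall\lambda<1/p\},\qquad
U'_p=\{f\in U:\ |\ell(f,\lambda)|\ge\lambda^{-1/p}\ \ \forall\lambda<1/p\}.
\]
They cover $U$, because each $\ell(f,\cdot)$ has a Puiseux expansion. By Baire's theorem one of them contains a ball.

Suppose it is some $U'_p$. Integrating $\ell$ along a segment $[f,f']$ of this ball in the direction $\zeta$ gives
\[
\Big|\ln\frac{u(f',\lambda)}{u(f,\lambda)}\Big|\ge\|f'-f\|\,\lambda^{-1/p}.
\]
This is impossible: the ratio is a positive semialgebraic function of $\lambda$, so its logarithm is $O(\ln(1/\lambda))$.

Hence $\ell$ is bounded on a smaller ball for small $\lambda$. Repeat the argument inside that ball for each of the other coordinates.
\end{proof}

\begin{proposition}\label{env}
Generically, $v_\lambda$ is $C^1$ and
\begin{equation}\label{eqenv}
\big\|F(w)\big(\Id+w\,Dv_\lambda(f)\big)-Dv^\omega_\lambda(f)\big\|\le C\varepsilon^\beta
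\end{equation}
for all $\varepsilon\in(0,1]$, all $\varepsilon$-saddles $(x,y)$ at $(f,\lambda)$ and all $w\ge0$.
\end{proposition}

\begin{proof}
We select a nearly worst saddle and differentiate along the selection.

Let $e(f,\lambda,\varepsilon,z)$ be the left side of \eqref{eqenv} divided by $\varepsilon^\beta$, with $e=0$ where $v_\lambda$ is not differentiable. Let $\bar e(f,\lambda)\in[0,+\infty]$ be its supremum over all $(\varepsilon,z)$ allowed in the statement. There are such $(\varepsilon,z)$, since optimal stationary strategies exist. Choose a semialgebraic map $(f,\lambda)\mapsto(\varepsilon,z)$, with allowed values, along which
\begin{equation}\label{worst}
e\ge\tfrac12\min(\bar e,1/\lambda).
\end{equation}
Set $u(f,\lambda)=R(f,\lambda,z(f,\lambda))-v^\omega_\lambda(f)$. Then $|u|\le\varepsilon$.

Apply Lemma \ref{log} to $u$, to the coordinates of $z$ and to those of $v_\lambda$. Generically all these functions are $C^1$, one has $\|Du\|\le C\varepsilon$, and each partial derivative of $z$ in $f$ is $C$ times a moderate direction. By the chain rule,
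\[
Du=F(w)\big(\Id+w\,Dv_\lambda\big)-Dv^\omega_\lambda+\partial_zR\cdot Dz .
\]
By Lemma \ref{foc} the last term has norm at most $C\varepsilon^\beta$. Hence $e\le C'$ along the selection, for some constant $C'$. By \eqref{worst}, $\bar e\le2C'$ as soon as $\lambda<1/(2C')$.
\end{proof}

\subsection{Asymptotic properties in $\Gamma^f_\lambda$}

Proposition \ref{env} controls a Laplace transform of the trajectory. We now invert it with no loss in the rate.

A theorem of Dmitriev and Dynkin \cite{DD} states that every eigenvalue $\nu$ of a stochastic matrix of size $K$ satisfies $|\mathrm{Im}\,\nu|\le(1-\mathrm{Re}\,\nu)\cot(\pi/K)$. A generator is a positive multiple of $P-\Id$ for some stochastic $P$. So for every generator $A$ of size $K$, the spectrum of $\Id-A$ lies in the sector
\[
\Sigma_K=\{\nu\in\mathbb C\setminus\{0\}:\ |\arg\nu|\le\pi/2-\pi/K\}.
\]

\begin{lem}\label{inv}
Let $L$ be a $k\times k$ matrix with spectrum in $\Sigma_K$, $a$ a row and $b$ a column. Put
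\[
H(s)=\int_0^sa\,e^{-uL}\,b\,du,\qquad \widehat H(w)=a\,(w\Id+L)^{-1}b .
\]
Then $\sup_{s\ge0}|H(s)|\le C\sup_{w\ge0}|\widehat H(w)|$, where $C$ depends only on $k$ and $K$.
\end{lem}

\begin{proof}
Let $\delta=\sup_{w\ge0}|\widehat H(w)|$. Replacing $(L,b)$ by $(sL,sb)$ does not change $\delta$, so it suffices to bound $H(1)$. Let $\mathcal C$ be the boundary of $\{|w|\ge1,\ |\arg w|\le\frac\pi2+\frac\pi{2K}\}$, oriented upwards. By the residue theorem,
\[
H(1)=a\,L^{-1}(\Id-e^{-L})\,b=\frac1{2\pi i}\int_{\mathcal C}e^w\,\widehat H(w)\,\frac{dw}w .
\]
Since $|e^w/w|$ is integrable on $\mathcal C$, it is enough to show that $|\widehat H|\le C\delta$ on $\mathcal C$.

Write $\widehat H=N/Z$, with $Z(w)=\det(w\Id+L)$ and $\deg N<k$. Fix $w\in\mathcal C$. For $\nu\in\Sigma_K$ the angle between $w$ and $-\nu$ is at least $\pi/(2K)$. Hence
\[
|u+\nu|\le|w|+|\nu|\le C|w+\nu|\qquad\text{for all }u\in[0,|w|].
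\]
Thus $|N(u)|\le\delta|Z(u)|\le C\delta|Z(w)|$ on $[0,|w|]$. Equivalence of norms, applied to the polynomial $N(|w|\,\cdot)$, gives $|N(w)|\le C\max_{[0,|w|]}|N|$. Therefore $|\widehat H(w)|\le C\delta$.
\end{proof}

By taking $L$ block diagonal, the lemma also applies to the difference of two such functions.

\begin{lem}\label{res}
Let $\Pi,\Pi'\in\cR$.\\
a) For $w\ge0$ the matrix $\Id+w\Pi$ has an inverse, of norm at most $2$.\\
b) $\R^\Omega=\ker\Pi\oplus\ran\Pi$, and the nonzero eigenvalues of $\Pi$ lie in $\Sigma_d$.\\
c) The entries of $H(s)=Q_\Pi(1-e^{-s})$ are as in Lemma \ref{inv}, with $k\le d$ and $\widehat H(w)=\Pi(\Id+w\Pi)^{-1}$.\\
d) $\sup_t\|Q_\Pi(t)-Q_{\Pi'}(t)\|\le C\|\Pi-\Pi'\|$, where $C$ depends only on $d$.
\end{lem}

\begin{proof}
a) If $\Pi=(\Id-A)^{-1}$ the inverse is $\Id-w((1+w)\Id-A)^{-1}$, of norm at most $2$. The inequality $\|h\|\le2\|(\Id+w\Pi)h\|$ passes to the closure.

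b) If $\Pi^2h=0$ then $(\Id+w\Pi)^{-1}h=h-w\Pi h$. This is bounded in $w$ by a), so $\Pi h=0$. The claim on the spectrum holds because $\Sigma_d$ is stable under inversion and $\Sigma_d\cup\{0\}$ is closed.

c) Take for $L$ the inverse of $\Pi$ on $\ran\Pi$, and compose with the projection on $\ran\Pi$ along $\ker\Pi$.

d) The difference of the two transforms is $(\Id+w\Pi)^{-1}(\Pi-\Pi')(\Id+w\Pi')^{-1}$. Apply a) and Lemma \ref{inv}, with $K=d$.
\end{proof}

\begin{lem}\label{poisson}
Let $(x,y)\in\bX_M\times\bY_M$ and $H(s)=\int_0^s\xi\,e^{-u(\Id-A)}B\,du$. Then $\widehat H=F$, and $\|Q^{\omega,x,y}_\lambda(1-e^{-s})-H(s)\|\le3\sqrt\lambda$ for all $s\ge0$.
\end{lem}

\begin{proof}
The first claim is the definition of $F$. Let $(\mathcal N_u)$ be a Poisson process of rate $(1-\lambda)/\lambda$ with jump times $T_n$, and let $h(s)=\int_0^se^{-u}q_{\mathcal N_u+1}\,du$. Then $\E h(s)=H(s)$. Since $\E e^{-T_n}=(1-\lambda)^n$, we also have $\E h(T_n)=Q^{\omega,x,y}_\lambda(t_n)$.

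Now $\|h(s)-h(T_n)\|\le|e^{-s}-e^{-T_n}|$. So when $1-e^{-s}=t_n$, the distance in the statement is at most the standard deviation of $e^{-T_n}$. The variance is
\[
\Big(\frac{1-\lambda}{1+\lambda}\Big)^n\big(1-(1-\lambda^2)^n\big)\le n\lambda^2(1-\lambda)^n\le\lambda .
\]
To conclude, note that both functions are $1$-Lipschitz in $t=1-e^{-s}$ and that $t_{n+1}-t_n\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{env} for every initial state, with sizes $1$ and $M$. Apply Lemma \ref{log} to the coordinates of $v$ and of $v_\lambda-v$. Let $O_M$ be the set of points that are regular for all these statements. Fix $f\in O_M$, with its set $U\times(0,\lambda_0)$. The quantity to be estimated is bounded, so we may assume $\lambda<\lambda_0$. We may also assume $\varepsilon>0$.

First use \eqref{eqenv} for optimal stationary strategies, with $w=0$ and $\varepsilon\to0$. For $(f',\lambda)\in U\times(0,\lambda_0)$, the transition matrix $P$ of {\it any} optimal stationary pair of $\Gamma^{f'}_\lambda$ satisfies
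\begin{equation}\label{jac}
Dv_\lambda(f')=\Big(\Id-\tfrac{1-\lambda}{\lambda}(P-\Id)\Big)^{-1}.
\end{equation}
Thus $\Pi_\lambda:=Dv_\lambda(f)$ belongs to $\cR$. Let $\Pi=Dv(f)$. By Lemma \ref{log} and the Puiseux expansion of $v_\lambda(f)$,
\begin{equation}\label{rate}
\|\Pi_\lambda-\Pi\|\le C\|v_\lambda(f)-v(f)\|\le C\lambda^\alpha
\end{equation}
for some $\alpha\in(0,\frac12]$. In particular $\Pi\in\cR$.

Now let $x,y$ be $\varepsilon$-optimal at $\omega$. By Lemma \ref{saddle}, inequality \eqref{eqenv} and Lemma \ref{res} a),
\[
\big\|F(w)-\Pi^\omega_\lambda(\Id+w\Pi_\lambda)^{-1}\big\|\le C\varepsilon^\beta\qquad\forall w\ge0 .
\]
With $H$ as in Lemma \ref{poisson}, Lemmas \ref{inv} and \ref{res} c) give $\|H(s)-Q^\omega_{\Pi_\lambda}(1-e^{-s})\|\le C\varepsilon^\beta$ for all $s$. Lemma \ref{poisson}, Lemma \ref{res} d) and \eqref{rate} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
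Let $f\in O_1$. Optimal stationary strategies of $\Gamma^f_\lambda$ are $2\|f\|$-optimal in $\Gamma^0_\lambda$, and their trajectories converge to $Q_{Dv(f)}$. With Lemma \ref{res} d) this proves the first claim.

If $Q$ is a strong LOTM, every accumulation point $\Pi$ therefore satisfies $Q_\Pi=Q$, hence $\Pi=Q(1)$. So $Dv(f)\to Q(1)$ as $f\to0$ in $O_1$. Since $v$ is Lipschitz and $O_1$ has full measure, $v$ is differentiable at $0$ with derivative $Q(1)$.
\end{proof}

\section{Games with $n$ stages}

In this section $\Gamma$ is absorbing or lazy. For a given $f$ we write $v=v(f)$, and we let $\Psi$ be the Shapley operator of $\Gamma^f$:
\[
\Psi(h)(\zeta)=\operatorname{val}\Big[g(\zeta,i,j)+f(\zeta)+\sum_{\zeta'}\rho(\zeta'\,|\,\zeta,i,j)\,h(\zeta')\Big].
\]
It is nonexpansive, and $V_n=\Psi^n(0)$ is the unnormalized $n$-stage value.

\subsection{Increments of the value}

We rely on two known results.\\
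i) (Bewley and Kohlberg \cite{BK2}.) There are an integer $p\ge2$ and vectors $a_r$ such that
\[
V_n=nv+\sum_{r=1}^{p-1}a_rn^{r/p}+O(\ln n).
\]
ii) (Baillon and Bruck; see \cite{CSV}.) Let $S$ be a nonexpansive self-map of a convex set of diameter $\delta$ in a normed space, and let $\kappa\in(0,1)$. The iterates $h_{l+1}=\kappa h_l+(1-\kappa)S(h_l)$ satisfy $\|h_l-S(h_l)\|\le\delta/\sqrt{\pi\kappa(1-\kappa)l}$.

\begin{lem}\label{incr}
$V_{n+1}-V_n$ converges to $v$.
\end{lem}

\begin{proof}
Let $c=1/p$, $L=\lceil(\ln n)^3\rceil$, and $h_l=V_{n-L+l}-lv$ for $0\le l\le L+1$. We must show that $h_{L+1}-h_L\to0$. By i), $h_l-h_0=O(\ln n)$.

Let $h,h'$ be the vectors $h_l$ and $h_l+lv$, in either order. In each state choose a mixed action of Player 1 optimal in $\Psi(h')$, and one of Player 2 optimal in $\Psi(h)$. The resulting payoff vector $\tilde g$ and transition matrix $P$ satisfy
\[
\Psi(h')\le\tilde g+Ph',\qquad \tilde g+Ph\le\Psi(h).
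\]
The four vectors $h,h',\Psi(h),\Psi(h')$ are all $nv+O(n^{1-c})$. So these inequalities give $Pv=v+O(n^{-c})$, and then
\[
\Psi(h')-\Psi(h)\le P(h'-h)=h'-h+O(Ln^{-c}).
\]
Using both orders we get $h_{l+1}=\Phi(h_l)+O(Ln^{-c})$, where $\Phi=\Psi-v$. As $\Phi$ is nonexpansive, $h_l=\Phi^l(h_0)+O(L^2n^{-c})$. It remains to show that $\Phi^{L+1}(h_0)-\Phi^L(h_0)\to0$.

If $\Gamma$ is absorbing, $\Phi$ fixes the absorbing coordinates and is nondecreasing and nonexpansive in the remaining one. The increments of an orbit thus have constant sign and nonincreasing size. The last one is $O(\ln n/L)$.

If $\Gamma$ is lazy, then $\Phi=\kappa\Id+(1-\kappa)S$ with $S$ nonexpansive and $\kappa\in(0,1)$. The points $S(\Phi^l(h_0))$, $l\le L$, lie in a cube centered at $h_0$ of diameter $O(\ln n)$. Composing $S$ with the coordinatewise projection on this cube leaves the first $L+1$ iterates unchanged. By ii), the last increment is $O(\ln n/\sqrt L)$.
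\end{proof}

\subsection{Convergence of the trajectories}

\begin{proof}[Proof of Theorem \ref{nstage}]
Let $P(f,\lambda)$ be the transition matrix of a semialgebraic selection of optimal stationary pairs. Let $O$ be the set of points of $O_1$ that are regular for Lemma \ref{log} applied to its entries. Fix $f\in O$ and put $\Pi=Dv(f)$.

\smallskip
{\it Step 1: each stage is played as in a nearby discounted game.} Let
\[
\lambda_k=\frac1{k+1},\qquad f_k=f+\frac{V_k}k-(V_{k+1}-V_k).
\]
By Lemma \ref{incr}, $f_k\to f$. The Shapley equation of $\Gamma^{f_k}_{\lambda_k}$ reads $(k+1)h=\Psi(kh)+f_k-f$, and $h=V_k/k$ solves it. Hence mixed actions that are optimal in the one-shot games $\Psi(V_k)$ form optimal stationary strategies of $\Gamma^{f_k}_{\lambda_k}$. By \eqref{jac}, for large $k$ they all induce the same matrix $P_k:=P(f_k,\lambda_k)$.

Consider a history that has positive probability under $(\sigma_n,\tau_n)$ and reaches a state $\zeta$ at stage $n-k$. Its continuation payoff is $V_{k+1}(\zeta)$, since otherwise one player would gain by switching there to an optimal Markov strategy. Both current mixed actions are then optimal in $\Psi(V_k)(\zeta)$, since otherwise the opponent would have a profitable deviation. So if $p_k$ is the law of the state at stage $n-k$, then $p_{k-1}=p_kP_k$ for large $k$, and $p_{n-1}$ is the Dirac mass at $\omega$.

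\smallskip
{\it Step 2: the error made in replacing $f_k$ by $f$.} By Lemma \ref{log}, $|P_k-P(f,\lambda_k)|\le\eta_kP_k$ entry by entry, with $\eta_k\to0$. Fix $\phi\in\R^\Omega$ and let $u_k=Dv_{\lambda_k}(f)\phi$ for large $k$. By \eqref{rate}, $u_k\to\Pi\phi$. By semialgebraicity its coordinates are eventually monotone, so $\sum\|u_{k+1}-u_k\|<\infty$.

By \eqref{jac}, $P(f,\lambda_k)u_k-u_k=(u_k-\phi)/k$. The rows of $P_k-P(f,\lambda_k)$ sum to zero, so
\begin{equation}\label{drift}
P_ku_k-u_k=\frac{u_k-\phi}k+e_k,\qquad |e_k|\le\eta_kW_k,
\end{equation}
where $W_k(\zeta)=\sum_{\zeta'}P_k(\zeta,\zeta')\,|u_k(\zeta')-u_k(\zeta)|$.

To bound the $W_k$ we use convexity, as in Tanaka's formula. Let $\chi_k(\zeta)=\sum_{\zeta''}|u_k(\zeta)-u_k(\zeta'')|$. In $(P_k\chi_k-\chi_k)(\zeta)$, the term $\zeta''=\zeta$ equals $W_k(\zeta)$. Each other term is at least $-|P_ku_k-u_k|(\zeta)$, by Jensen's inequality. With \eqref{drift} we obtain, for large $k$,
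\[
P_k\chi_k-\chi_k\ge\tfrac12W_k-C/k .
\]
Fix $\delta>0$ and let $\delta n\le l\le n$. Multiply by $p_k$ and sum over $l\le k<n$. The left side becomes $\sum(p_{k-1}-p_k)\chi_k$, which is bounded because $(\chi_k)$ is bounded and has bounded variation. Hence $\sum_{k=l}^{n-1}p_kW_k$ is bounded independently of $n$ and $l$. It follows that
\begin{equation}\label{small}
\sum_{k=l}^{n-1}|p_ke_k|\to0\qquad\text{as }n\to\infty,\text{ uniformly in }l\ge\delta n .
\end{equation}

\smallskip
{\it Step 3: the limit equation.} Multiplying \eqref{drift} by $kp_k$ gives
\[
p_k\phi=(k+1)\,p_ku_k-k\,p_{k-1}u_k+k\,p_ke_k .
\]
Sum over $l\le k<n$ and divide by $n$. By \eqref{small} and the bounded variation of $(u_k)$,
\[
\frac1n\sum_{k=l}^{n-1}p_k\phi+\frac ln\,p_{l-1}\Pi\phi=\Pi^\omega\phi+o(1).
\]
Write $\bar Q_n=\bar Q^{\omega,\sigma_n,\tau_n}_n$. At $t=1-l/n$ this function equals $\frac1n\sum_{k=l}^{n-1}p_k$, and its right derivative is $p_{l-1}$. Since $\phi$ is arbitrary,
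\[
\bar Q_n(t)+(1-t)\,\bar Q_n'(t)\,\Pi\to\Pi^\omega\qquad\text{uniformly on }[0,1-\delta].
\]
The $\bar Q_n$ are $1$-Lipschitz. Along any uniformly convergent subsequence their derivatives converge weakly, so the limit satisfies \eqref{ode}. By Remark \ref{remode} it is $Q^\omega_\Pi$.
\end{proof}

\section{Examples}

\subsection{Powers and logarithms}

In an absorbing game with nonabsorbing state $\omega$, the entry $(\omega,\omega)$ of $Q_{Dv(f)}$ is the function \eqref{geom}, with
\[
\frac1{1+\gamma}=\frac{\partial v^\omega}{\partial f(\omega)} .
\]
Take for instance a Big Match with absorbing row $(a^*,b^*)$ and nonabsorbing row $(c,c+r)$, where $r>0$, $a>\max(b,c)$ and $b<c+r$. Its asymptotic value is $\frac{c(a-b)+ra}{a-b+r}$. Differentiating in $c$ gives $\gamma=r/(a-b)$.

The game of \cite[Section 4.1]{SV} consists of two such games in succession. The same formula shows that $Dv(0)$, restricted to the two nonabsorbing states, is
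\[
\begin{pmatrix}1/2&1/8\\0&1/2\end{pmatrix}.
\]
The off-diagonal entry of $Q'_{Dv(0)}(t)$ is then $-\frac12(1-t)\ln(1-t)$, the function found there. Its logarithm comes from a Jordan block of the Jacobian of the value.

\subsection{A game where the trajectory depends on the evaluation}\label{exn}

Consider the absorbing game
\[
\begin{array}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{L}&\multicolumn{1}{c}{R}\\ \cline{2-3}
T&1^*&0\\ \cline{2-3}
B&0&1\\ \cline{2-3}
\end{array}
\]
It is shown in \cite{SV} that every $\gamma$ gives a LOTM, so genericity is needed in Theorem \ref{main}. It is also shown there that the optimal strategies of the discounted games give $\gamma=1$.

Let $c_k=k-V_k$. With $k$ stages left after the current one, the one-shot game is, up to a constant, the diagonal matrix with entries $1+c_k$ and $1$. So $T$ and $L$ are each played with probability $1/(2+c_k)$, and $c_{k+1}=c_k+1/(2+c_k)$. Hence $c_k^2\sim2k$, and the probability of absorption at that stage is equivalent to $1/(2k)$.

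The probability that absorption has not occurred by time $t$ thus tends to $\sqrt{1-t}$ under optimal play in the $n$-stage games, and to $1-t$ under optimal play in the discounted games. Without genericity the two evaluations need not agree.

\subsection{No uniqueness with unbounded memory}

Let $\Omega=I=J=\mathbb Z/3\mathbb Z$ and $g=0$, and let the next state be $i+j$. Either player can make the next state uniform by playing uniformly. So $v(f)$ is constant, equal to the mean $\bar f$ of $f$, and $Q^\omega_{Dv(f)}(t)=t\,(\frac13,\frac13,\frac13)$.

For {\it every} $f$ there is a nonuniform $p\in\Delta(\Omega)$ with $pf=\bar f$. Fix a sequence of states whose counts up to stage $m$ remain at bounded distance from $mp$. Let Player 1 play the next term of the sequence and let Player 2 play $0$. If the state ever leaves the sequence, both play uniformly from then on.

The partial sums of $f-\bar f$ along the sequence are bounded. By Abel summation each of the two strategies yields $\bar f+O(\lambda)$ against any opponent, so both are $O(\lambda)$-optimal. Yet their trajectory converges to $tp$.

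When $f$ is rational one can take $p$ rational and the sequence periodic. The strategies are then automata. So the open set $O_M$ cannot be chosen independently of $M$.

\subsection{A polynomial game with robust nonuniqueness}

The following is a polynomial variant of the game of \cite[Section 5]{SV}. Let $I=J=[0,1]$ and $a,b>0$. The payoff is $a$ in the nonabsorbing state. The play moves to $0^*$ with probability $(i-j)^2/2$ and to $(-b)^*$ with probability $i^2j^2/2$. With $\mu=2\lambda/(1-\lambda)$, pure stationary strategies give the payoff
\[
r(i,j)=\frac{a\mu-b\,i^2j^2}{\mu+i^2j^2+(i-j)^2}.
\]
A stationary strategy always has a pure stationary best reply. Since $r(0,j)\ge0$ and $r(i,1)\le2a\mu$, we have $0\le v_\lambda\le2a\mu$, and the pair $(0,1)$ is $O(\lambda)$-optimal. It gives $\gamma=+\infty$.

Now define $s$ by $bs^4=a\mu$, and $c>0$ by $c^2=\frac12\min(1,b/a)$. The denominator of $r(i,s)=r(s,i)$ is at least
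\[
c^2s^2(s+i)^2+(i-s)^2\ge2cs\,|s^2-i^2|,
\]
and its numerator is $bs^2(s^2-i^2)$. Hence $|r(i,s)|\le bs/(2c)$, so $s$ is $O(\lambda^{1/4})$-optimal for both players. Under $(s,s)$ the probability of absorption per stage is equivalent to $\lambda a/b$, which gives $\gamma=a/b$.

Letting $a$ and $b$ vary and adding constants, we obtain an open set of state payoffs for which there is no strong LOTM. So semialgebraic data are not enough for Theorem \ref{main}.

\section{Concluding comments}

Several questions remain. We do not know whether Theorem \ref{nstage} holds for all finite games. The hypothesis enters only through Lemma \ref{incr}, which is false for periodic chains. Nor do we know whether $\sqrt\varepsilon$ is the right order for automata, or what happens for general decreasing evaluations.

It would also be natural to describe all the LOTM of an exceptional game. Those of Corollary \ref{cor} need not exhaust them. Suppose that the players choose between two absorbing states with equal payoffs by playing matching pennies. Then $v$ is affine in $f$, and yet every lottery between the two states is generated by optimal strategies.

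\begin{thebibliography}{99}

\bibitem{AGH} M. Akian, S. Gaubert and A. Hochart, Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information, arXiv:1610.09651.

\bibitem{AOS} L. Attia, M. Oliu-Barton and R. Saona, Marginal values of a stochastic game, {\it Math. Oper. Res.} 50 (2025), 482--505.

\bibitem{BK1} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, {\it Math. Oper. Res.} 1 (1976), 197--208.

\bibitem{BK2} T. Bewley and E. Kohlberg, The asymptotic solution of a recursion equation occurring in stochastic games, {\it Math. Oper. Res.} 1 (1976), 321--336.

\bibitem{COZ} O. Catoni, M. Oliu-Barton and B. Ziliotto, Constant payoff in zero-sum stochastic games, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 57 (2021); arXiv:1811.04518.

\bibitem{CSV} R. Cominetti, J. Soto and J. Vaisman, On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis, {\it Israel J. Math.} 199 (2014), 757--772.

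\bibitem{DD} N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, {\it Izv. Akad. Nauk SSSR Ser. Mat.} 10 (1946), 167--184.

\bibitem{vdD} L. van den Dries, {\it Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{GM} S. Govindan and A. McLennan, On the generic finiteness of equilibrium outcome distributions in game forms, {\it Econometrica} 69 (2001), 455--471.

\bibitem{JO} B. Jaffuel and M. Oliu-Barton, Occupation measures arising in finite stochastic games, arXiv:2003.02487.

\bibitem{LM} C. Litan and F. Marhuenda, Determinacy of equilibrium outcome distributions for zero sum and common utility games, {\it Econom. Lett.} 115 (2012), 152--154.

\bibitem{OB} M. Oliu-Barton, Constant payoff in absorbing games, arXiv:2003.02663.

\bibitem{Pa} W. Paw\l ucki, Le th\'eor\`eme de Puiseux pour une application sous-analytique, {\it Bull. Polish Acad. Sci. Math.} 32 (1984), 555--560.

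\bibitem{RZ} T. Ragel and B. Ziliotto, Constant payoff property in zero-sum stochastic games with a finite horizon, arXiv:2409.05683.

\bibitem{So} E. Solan, Continuity of the value of competitive Markov decision processes, {\it J. Theoret. Probab.} 16 (2003), 831--845.

\bibitem{SV} S. Sorin and G. Vigeral, Zero-sum stochastic games: limit optimal trajectories, arXiv:1812.08414.

\end{thebibliography}

\end{document}
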